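\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\thalf}{{\textstyle\frac12}}
\newcommand{\wh}{\widehat}
\newcommand{\rc}{{\rm c}}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}

\title{A Direct Proof of Convergence to B-Stationary Points\\ of Nonsmooth DC Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Pang, Razaviyayn, and Alvarado proposed an algorithm for difference-of-convex (dc) programs in which the subtracted functions are finite maxima of smooth convex functions. They proved that its accumulation points are d-stationary under convex constraints, and B-stationary under a dc constraint satisfying a pointwise Slater condition. This note (i) proves both statements by one short argument that uses no limiting subproblem, no characterization of stationary points, and no description of the tangent cone; (ii) shows along the way that affine pieces of the subtracted constraint function need no Slater condition; and (iii) applies the same argument to a randomized variant. The idea is to fix a tangent sequence first, and then to test each of its terms in the subproblem of a nearby iterate.
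\end{abstract}

\section{Introduction}

In a difference-of-convex (dc) program, the objective, and possibly a constraint function, is one convex function minus another. The standard method for such problems, the DCA of Pham Dinh and Le Thi \cite{PL97}, finds critical points. These may still admit feasible descent directions when the subtracted function is nonsmooth. For a subtracted function that is a finite maximum, Pang, Razaviyayn, and Alvarado \cite{PRA} removed this defect by solving one convex subproblem for each nearly active piece. Their main result is that the accumulation points are d(irectional)-stationary under convex constraints \cite[Proposition~11]{PRA}, and B(ouligand)-stationary under a dc constraint with a constraint qualification \cite[Proposition~15]{PRA}. (Numbering follows the arXiv version.) For later refinements and alternatives, see \cite{CPS18,DT21,FY26,LHP26,LZS19,SOR24}.

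\gap

The proofs known to us have two stages. The first passes to the limit in the subproblems, and the second converts optimality in the limiting subproblems into stationarity. With a dc constraint, the second stage is the longer one. In \cite{PRA} it consists of computing the tangent cone of the feasible set (Proposition~4 and Corollary~6) and deriving characterizations of stationarity (Propositions~8, 10, and~14). Sempere, de Oliveira, and Royset \cite{SOR24} analyze a related method by epigraphical nesting and then invoke a characterization of the same kind. For convex constraints, the most economical treatment we know is that of Le Thi, Huynh, and Pham Dinh \cite[Theorem~3.1 and (3.22)]{LHP26}. It avoids showing that the steps tend to zero, but retains the limiting subproblems and the formula for the directional derivative of a maximum.

\gap

We show that both stages can be skipped. A tangent direction at an accumulation point $\bar x$ comes with feasible points $w^k$ at distance $O(\tau_k)$ from $\bar x$. Some iterate lies within $\tau_k$ of $\bar x$, and one of its subproblems reproduces the original problem at $w^k$ up to $o(\tau_k)$. The next iterate is therefore at least as good as $w^k$ up to $o(\tau_k)$, and by monotonicity so is $\bar x$. This is B-stationarity.

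\gap

The individual devices have precedents. The descent inequality in Step~1 below is from \cite{PRA}. Comparing with $\bar x$ through monotonicity alone is done in \cite{RHL13,LHP26}. Drusvyatskiy, Ioffe, and Lewis \cite{DIL21} deduce a weaker, limiting form of stationarity from the first-order accuracy of a model, using Ekeland's principle. Olikier and Waldspurger \cite{OW24} prove B-stationarity without describing the tangent cone, for the projected gradient method with a smooth objective. Moving toward a Slater point in proportion to the constraint violation is the device behind Robinson's error bound \cite{Rob75}. Our contribution is to combine these into a single comparison, by choosing both the subproblem and the iterate according to the tangent sequence.

\section{Stationarity in dc Constrained dc Programs}

Let $X\subseteq\mathbb{R}^n$ be a closed convex subset of an open convex set $\Omega$. The problem is
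\begin{equation}\label{eq:problem}
\begin{array}{ll}
\displaystyle\operatorname*{minimize}_{x\in X} & \zeta(x)\,\triangleq\,\phi(x)-\displaystyle\max_{1\le i\le \ell}\psi_i(x)\\[0.12in]
\mbox{subject to} & \zeta_\rc(x)\,\triangleq\,\phi_\rc(x)-\displaystyle\max_{1\le j\le L}\psi_{\rc,j}(x)\,\le\,0,
\end{array}
\end{equation}
where $\phi,\phi_\rc,\psi_i,\psi_{\rc,j}:\Omega\to\mathbb{R}$ are convex, and the $\psi_i$ and $\psi_{\rc,j}$ are differentiable. Denote the feasible set by $\wh X$. The convex constrained problem, with $\wh X=X$, is the case $L=1$ and $\phi_\rc=\psi_{\rc,1}=0$.

\gap

A pair $(i,j)$ is {\sl active} at $x$ if $i$ and $j$ attain the two maxima in (\ref{eq:problem}), and {\sl $\varepsilon$-active} if they attain them to within $\varepsilon$.

\subsection{Tangents and directional derivatives}

A real-valued convex function on $\Omega$ is locally Lipschitz and directionally differentiable; if it is differentiable, its gradient is continuous \cite[Theorems~10.4, 23.1, 25.5]{Roc70}. A vector $d$ belongs to the tangent cone ${\cal T}_S(\bar x)$ of a set $S$ at $\bar x\in S$ if $(w^k-\bar x)/\tau_k\to d$ for some points $w^k\in S$ and positive scalars $\tau_k\to0$. Then $w^k=\bar x+\tau_kd+o(\tau_k)$, so every locally Lipschitz, directionally differentiable function $h$ satisfies
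\begin{equation}\label{eq:dd}
h'(\bar x;d)\,=\,\lim_{k\to\infty}\frac{h(w^k)-h(\bar x)}{\tau_k}.
\end{equation}

\subsection{Stationary points and the Slater condition}

A point $\bar x\in\wh X$ is {\sl B-stationary} if $\zeta'(\bar x;d)\ge0$ for all $d\in{\cal T}_{\wh X}(\bar x)$. When $\wh X=X$, each $x-\bar x$ with $x\in X$ is tangent. A B-stationary point is then {\sl d-stationary}, meaning that $\zeta'(\bar x;x-\bar x)\ge0$ for all $x\in X$.

\gap

At a point $\bar x\in\wh X$ with $\zeta_\rc(\bar x)=0$, the {\sl pointwise Slater} constraint qualification (CQ) of \cite[Definition~5]{PRA} asks that each index $j$ active at $\bar x$ satisfy
\begin{equation}\label{eq:cq}
\phi_\rc'(\bar x;\bar d)\,<\,\nabla\psi_{\rc,j}(\bar x)^T\bar d\quad\mbox{for some }\bar d\in{\cal T}_X(\bar x),
\end{equation}
where $\bar d$ may depend on $j$. If $\zeta_\rc(\bar x)<0$, we regard the CQ as satisfied.

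\section{Computing d- and B-Stationary Points}

\subsection{The algorithm}

Linearizing the subtracted pieces at $y\in X$ gives the following convex functions of $x$:
\begin{align*}
f_i(x;y)&\,\triangleq\,\phi(x)-\psi_i(y)-\nabla\psi_i(y)^T(x-y)+\thalf\|x-y\|^2,\\
g_j(x;y)&\,\triangleq\,\phi_\rc(x)-\psi_{\rc,j}(y)-\nabla\psi_{\rc,j}(y)^T(x-y).
\end{align*}
They are continuous in $(x,y)$, and the gradient inequality gives
\begin{equation}\label{eq:major}
f_i(x;y)\,\ge\,\zeta(x)+\thalf\|x-y\|^2,\qquad g_j(x;y)\,\ge\,\zeta_\rc(x).
\end{equation}

\begin{center}
\fbox{\parbox{0.95\textwidth}{
{\bf The Algorithm} \cite{PRA}. Fix $\varepsilon>0$ and $x^0\in\wh X$. At iteration $\nu$, for each pair $(i,j)$ that is $\varepsilon$-active at $x^\nu$, form the candidate
\[
\wh x^{\,\nu,i,j}\,\triangleq\,\operatorname{argmin}\left\{\,f_i(x;x^\nu)\ \mid\ x\in X,\ g_j(x;x^\nu)\le0\,\right\},
\]
or $\wh x^{\,\nu,i,j}\triangleq x^\nu$ if this subproblem is infeasible. Take as $x^{\nu+1}$ a candidate with the least value of $\zeta(\bullet)+\thalf\|\bullet-\,x^\nu\|^2$.
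}}
\end{center}

This is Algorithm~II of \cite{PRA}. In the convex constrained case, $g_1\equiv0$ and it becomes Algorithm~I of that paper. The latter stops when $x^{\nu+1}=x^\nu$. We let it repeat that step forever, so that a terminal point is also an accumulation point.

\subsection{Convergence}

The next result contains Propositions~11 and~15 of \cite{PRA}. Their additional hypothesis that $\zeta$ is bounded below follows from the boundedness of the level set and is omitted.

\begin{proposition}\label{pr:main}
Suppose that $\{x\in\wh X\mid\zeta(x)\le\zeta(x^0)\}$ is bounded. Then $\{x^\nu\}$ is a well-defined bounded sequence in $\wh X$, and so has accumulation points. Each such point $\bar x$ lies in $\wh X$ and has the following properties.
\begin{description}
\item[\rm (a)] If the pointwise Slater CQ holds at $\bar x$, then $\bar x$ is B-stationary. Condition (\ref{eq:cq}) may be waived for every $j$ such that $\psi_{\rc,j}$ is affine. In particular, in the convex constrained case $\bar x$ is always d-stationary.
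\item[\rm (b)] If $x^{\nu+1}\ne x^\nu$ for all $\nu$, then $\bar x$ is not a local maximizer of $\zeta$ on $\wh X$.
\end{description}
\end{proposition}

\noindent{\bf Proof.} {\sl Step 1: descent.} A feasible subproblem minimizes a continuous strongly convex function over a closed convex set, so it has a unique solution. By (\ref{eq:major}), all iterates lie in $\wh X$. Call $z\in X$ {\sl admissible} for $(i,j)$ at $x^\nu$ if this pair is $\varepsilon$-active at $x^\nu$ and $g_j(z;x^\nu)\le0$. For such $z$, the choice of $x^{\nu+1}$ and (\ref{eq:major}) give
\[
\zeta(x^{\nu+1})+\thalf\|x^{\nu+1}-x^\nu\|^2\,\le\,f_i(\wh x^{\,\nu,i,j};x^\nu)\,\le\,f_i(z;x^\nu).
\]
For an active pair, $z=x^\nu$ is admissible and the right side equals $\zeta(x^\nu)$. Hence $\zeta(x^\nu)$ is nonincreasing, and the iterates and $\bar x$ lie in the compact level set. Moreover, $\zeta(\bar x)\le\zeta(x^\nu)$ for all $\nu$. Under the hypothesis of (b) these inequalities are strict, which proves (b). We have also shown that, for every iterate $y$,
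\begin{equation}\label{eq:key}
\zeta(\bar x)\,\le\,f_i(z;y)\quad\mbox{whenever $z$ is admissible for $(i,j)$ at $y$.}
\end{equation}

\noindent{\sl Step 2: testing a tangent sequence.} Let $w^k\in\wh X$ and $0<\tau_k\to0$ satisfy $(w^k-\bar x)/\tau_k\to d$. By (\ref{eq:dd}), part (a) will follow once we show, along a subsequence, that
\begin{equation}\label{eq:goal}
\zeta(\bar x)\,\le\,\zeta(w^k)+o(\tau_k).
\end{equation}
Pass to a subsequence on which one pair $(i,j)$ is active at every $w^k$. For each $k$, pick an iterate $y^k$ with $\|y^k-\bar x\|\le\tau_k$. By continuity, $(i,j)$ is active at $\bar x$, and hence $\varepsilon$-active at $y^k$ for large $k$. Both $w^k$ and $y^k$ are within $O(\tau_k)$ of $\bar x$, so linearizing a $C^1$ function at $y^k$ changes its value at $w^k$ by $o(\tau_k)$, by the mean value theorem. Since $(i,j)$ is active at $w^k$, this gives
\begin{equation}\label{eq:accurate}
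f_i(w^k;y^k)\,=\,\zeta(w^k)+o(\tau_k),\qquad g_j(w^k;y^k)\,=\,\zeta_\rc(w^k)+o(\tau_k).
\end{equation}
If $\psi_{\rc,j}$ is affine, then $g_j(w^k;y^k)=\zeta_\rc(w^k)\le0$, and (\ref{eq:key}) with $(z,y)=(w^k,y^k)$ yields (\ref{eq:goal}). In the convex constrained case the proof ends here.

\gap

\noindent{\sl Step 3: a non-affine constraint piece.} There is an $s\in X$ with $g_j(s;\bar x)<0$. Indeed, $g_j(\bar x;\bar x)=\zeta_\rc(\bar x)$. If this is negative, take $s=\bar x$. If it is zero, (\ref{eq:cq}) says that $g_j(\bullet;\bar x)$ has a negative derivative along a tangent of $X$ at $\bar x$, and (\ref{eq:dd}) supplies $s$. Thus $g_j(s;y^k)\le-\sigma$ for some $\sigma>0$ and all large $k$. Put
\[
t_k\,\triangleq\,\max\left(0,\,g_j(w^k;y^k)\right)/\sigma,\qquad z^k\,\triangleq\,(1-t_k)\,w^k+t_k\,s.
\]
By (\ref{eq:accurate}) and $\zeta_\rc(w^k)\le0$, we have $t_k=o(\tau_k)$. For large $k$, convexity gives $z^k\in X$ and $g_j(z^k;y^k)\le(1-t_k)\sigma t_k-t_k\sigma\le0$. So (\ref{eq:key}) applies, and by convexity again,
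\[
\zeta(\bar x)\,\le\,f_i(z^k;y^k)\,\le\,f_i(w^k;y^k)+t_k\left[\,f_i(s;y^k)-f_i(w^k;y^k)\,\right].
\]
The bracket is bounded, so (\ref{eq:accurate}) yields (\ref{eq:goal}). \hfill$\Box$

\gap

Three comments on the proof are in order.

\gap

$\bullet$ For convex constraints, the argument of \cite{PRA} is already short. Steps~1 and~2 remove from it the limit $\|x^{\nu+1}-x^\nu\|\to0$, the limiting subproblems, the formula for the derivative of a maximum, and the proximal characterization of d-stationarity. For a dc constraint, the tangent cone computation disappears as well. In \cite{PRA}, a perturbation toward a Slater point or direction is made twice, in Propositions~4 and~15, each time followed by a further limit. Here it is made once, and $k\to\infty$ is the only limit. We do not recover the finite test for B-stationarity in \cite[Proposition~14]{PRA}, which is of independent use.

\gap

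$\bullet$ The waiver in part (a) covers linear complementarity constraints. If $X$ enforces $u\ge0$ and $v\ge0$, then $u\perp v$ is equivalent to $\zeta_\rc\triangleq\sum_m\min(u_m,v_m)\le0$. This has the form in (\ref{eq:problem}) with $\phi_\rc=0$ and linear $\psi_{\rc,j}$. Since $\zeta_\rc\ge0$ on $X$, the CQ fails at every feasible point, yet all accumulation points are B-stationary. See \cite{HLZZ26} for methods designed for such constraints.

\gap

$\bullet$ For non-affine pieces the CQ cannot simply be dropped. Take $X=[-1,1]$, $\ell=L=1$, $\phi(x)=x$, $\psi_1=\phi_\rc=0$, and $\psi_{\rc,1}(x)=x^2$, so that $\wh X=X$. For $y\in(0,1]$ the linearized constraint is $x\ge y/2$, and the subproblem has the solution $y/2$. From $x^0=1$ the iterates $2^{-\nu}$ tend to $0$, which is not B-stationary.

\section{Algorithmic Extension: Randomization}

Steps~2 and~3 need only one subproblem at each $y^k$, and leave us free to choose $y^k$. They therefore apply when a single pair is drawn per iteration. This sampling was proposed in \cite{PRA}; we add an acceptance test. Safeguarded schemes of this kind are known (see, e.g., \cite{CPS18}), and our aim is only to show that the same proof covers them.

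\begin{center}
\fbox{\parbox{0.95\textwidth}{
{\bf The Randomized Algorithm.} Fix $\varepsilon>0$, $p_{\min}>0$, and $x^0\in\wh X$. At iteration $\nu$, draw one pair $(i,j)$ that is $\varepsilon$-active at $x^\nu$, each such pair having probability at least $p_{\min}$ given the past. Set $x^{\nu+1}\triangleq\wh x^{\,\nu,i,j}$ if $\zeta(\wh x^{\,\nu,i,j})\le\zeta(x^\nu)$, and $x^{\nu+1}\triangleq x^\nu$ otherwise.
}}
\end{center}

We use L\'evy's conditional Borel--Cantelli lemma \cite[Theorem~12.15]{Wil91}: if $\{{\cal F}_\nu\}$ is a filtration and $E_\nu\in{\cal F}_{\nu+1}$, then, almost surely, $\sum_\nu\Pr(E_\nu\mid{\cal F}_\nu)=\infty$ implies that infinitely many $E_\nu$ occur.

\begin{proposition}\label{pr:random}
With probability one, every accumulation point $\bar x$ of the randomized algorithm lies in $\wh X$ and has property (a) of Proposition~\ref{pr:main}.
\end{proposition}

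\noindent{\bf Proof.} The iterates lie in the closed set $\wh X$, and $\zeta(x^{\nu+1})=\min\left(\zeta(x^\nu),\zeta(\wh x^{\,\nu,i,j})\right)$. By (\ref{eq:major}), inequality (\ref{eq:key}) therefore holds for any pair drawn at $y$.

Let ${\cal F}_\nu$ be generated by the draws before iteration $\nu$. Apply the lemma to the events ``$x^\nu\in B$ and $(i,j)$ is drawn at iteration $\nu$'', for each pair $(i,j)$ and each open ball $B$ with rational center and radius. Discard the countably many exceptional null sets. If $(i,j)$ is active at an accumulation point $\bar x\in B$, then it is $\varepsilon$-active at $x^\nu\in B$ for infinitely many $\nu$, so the corresponding series diverges. Hence $(i,j)$ is drawn at iterates arbitrarily close to $\bar x$. Choose the points $y^k$ among these iterates; Steps~2 and~3 then apply unchanged. \hfill$\Box$

\gap

The randomized scheme in the arXiv version of \cite{PRA} accepts every candidate. The following example shows that Proposition~13 there needs a safeguard such as the one above.

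\begin{example}
As in \cite[Example~9]{PRA}, minimize $\thalf x^2-\max(-x,0)$ over $\mathbb{R}$. The only d-stationary point is $-1$. Take $\varepsilon=1$ and $x^0=0$. At any $y\in[-1,0]$ both pieces are $\varepsilon$-active, and their candidates $(y-1)/2$ and $y/2$ lie in $[-1,0]$. Under uniform draws, the second is almost surely drawn infinitely often. If it is always accepted, the iterates have an accumulation point in $[-\thalf,0]$, which is not d-stationary. \hfill$\Box$
\end{example}

\end{document}
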